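\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\xx}{\mathsf{x}}
\newcommand{\uu}{\mathsf{u}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Penalty schemes with inertial effects: a characterization of the penalty parameters that guarantee convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

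\noindent\textbf{Abstract.} We characterize the penalty parameters for which the inertial forward-backward-forward penalty scheme of Bo\c{t} and Csetnek converges on every tame, possibly nonconvex, minimization problem. Let $(\beta_n)$ be nondecreasing with lower growth exponent in $(0,1)$, and let the step sizes be proportional to $1/\beta_n$. Bounded iterates converge on all such problems if and only if $\log\beta_n/\log n$ has a limit and $(\beta_m/\beta_n-1)^2\le n^{-1+o(1)}(m-n+\beta_n)$ for $n<m\le 2n$. No averaging, constraint qualification or summability condition of Attouch--Czarnecki type is needed. Every sequence that violates the criterion fails on a semialgebraic problem in $\R^4$ with a convex penalty function. This applies in particular when the parameter is multiplied by a fixed factor from time to time.

\section{Introduction and preliminaries}

The work of Attouch and Czarnecki \cite{AC} led to a family of splitting methods for
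\begin{equation}\label{pb}
\min\{\Phi(x):x\in M\},\qquad M=\argmin\Psi,\quad \min\Psi=0,
\end{equation}
which make one step of size $\lambda_n$ on $\Phi+\beta_n\Psi$ per iteration while $\beta_n\to+\infty$ (see \cite{ACP,BC14}). Bo\c{t} and Csetnek \cite{BC} added inertial effects to the forward-backward-forward method of this family, in the wider setting of monotone inclusions, and proved weak convergence of weighted averages of the iterates. For \eqref{pb} their main hypothesis is
\begin{equation}\label{ac}
\sum_{n\ge1}\lambda_n\beta_n\left[\Psi^*\left(\frac p{\beta_n}\right)-\sigma_M\left(\frac p{\beta_n}\right)\right]<+\infty\quad\mbox{for every normal vector $p$ to $M$}.
\end{equation}
Conditions of this type are still a standard tool, see for instance \cite{DMSS}.

Condition \eqref{ac} belongs to the convex theory, and it ties the penalty parameters to the growth of $\Psi$ around $M$, which is rarely known. One would like to know which parameters can be used when all that is known is that the data are, say, semialgebraic or analytic. For a fixed objective, convergence follows from the Kurdyka--\L{}ojasiewicz inequality \cite{ABS}, also for inertial forward-backward-forward methods \cite{BC16}. The closest result with growing penalty parameters that we know is due to Xu, Li and Pong \cite{XLP}. Under assumptions of Kurdyka--\L{}ojasiewicz type they prove convergence of a quadratic penalty method when $\beta_n\asymp n^b$, $\beta_{n+1}-\beta_n=O(n^{b-1})$ and $2/3<b<1$.

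In this paper we give a condition on $(\beta_n)$ that is both necessary and sufficient (Theorem \ref{main}). The sequence must have a growth exponent, and it must satisfy a H\"older condition of order $1/2$. It need not be given by a formula, and it may have long constant stretches and jumps.

Each increase of the penalty parameter feeds energy into the iteration. Our criterion limits single bursts, but the total is too large for the usual estimate of the length of the trajectory. We therefore test the iteration against Lipschitz vector fields adapted to the objective, and show by a blow-up argument that the energy does not accumulate. The fields are produced by combining definable choice with the finiteness principle of Fefferman and Shvartsman \cite{FS}. They resemble the fields in the theory of Lipschitz stratifications \cite{Par}, which Lai and Song \cite{LS} have used to bound diameters of subgradient sequences for a fixed function. We also use Kurdyka's talweg argument \cite{Kur}, its parametric form in the spirit of \cite{DD}, and the bisection argument behind Young's integral \cite{You}.

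We now fix the notation. The letter $C$ denotes positive constants that may change from line to line. We write $a_n\le n^{o(1)}$ if, for each $\varepsilon>0$, $a_n\le n^\varepsilon$ for all large $n$, uniformly in any other indices. \emph{Definable} refers to the structure generated by the restricted analytic functions and the real powers, which is o-minimal and polynomially bounded \cite{Mil}. It contains all semialgebraic sets. We freely use definable choice, the monotonicity theorem, $C^1$ cell decomposition and uniform finiteness \cite{DM}, as well as the following consequences.
\begin{itemize}
\item[(T1)] The curves of a definable family in a fixed ball have uniformly bounded length.
\item[(T2)] A definable function $\phi$ is zero or asymptotic to a multiple of a power as $t\to+\infty$. If it is bounded, it converges at a polynomial rate and $t\phi'(t)\to0$.
\item[(T3)] Suppose that a definable property of $(t,\kappa)$ holds, for each small $\kappa>0$, for all large $t$. Then there are $\delta,\kappa_1>0$ such that it holds whenever $t^{-\delta}\le\kappa\le\kappa_1$. (Apply (T2) to the threshold for $t$, as a function of $1/\kappa$.)
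\item[(T4)] The Painlev\'e--Kuratowski limit of a convergent sequence of members of a definable family is definable. (For Hausdorff limits of compact sets see \cite{LiS}. The general case follows by mapping the space semialgebraically onto an open ball and taking closures.)
\end{itemize}

We close the section with two further tools.

\begin{lemma}\label{logder}
Let $(\phi_a)$ be a definable family of functions on subsets of $\R$. There are $C$ and a definable family of sets $\Xi_a\ni0$ with at most $C$ elements such that, outside $\Xi_a$, $\phi_a$ is $C^1$ and $|\phi_a'(\xi)|\dist(\xi,\Xi_a)\le C|\phi_a(\xi)|$.
\end{lemma}
\begin{proof}
By the preparation theorem \cite{DS}, the domain splits into boundedly many points and intervals on which $\phi_a(\xi)=c|\xi-\xi_0|^r\psi(\xi)$, with $1/2<\psi<3/2$ and $r$ in a finite set independent of $a$. Refine the partition so that $\phi_a'$ is continuous, monotone and of constant sign on each interval. Let $\Xi_a$ consist of $0$, the division points and the centers $\xi_0$. Within distance $\frac12\dist(\xi,\Xi_a)$ of $\xi$ we have $|\phi_a|\le C|\phi_a(\xi)|$. Now use the mean value theorem on the side of $\xi$ where $|\phi_a'|$ is larger.
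\end{proof}

\begin{lemma}[\cite{FS}]\label{fs}
Let a nonempty compact convex subset of $\R^d$ be attached to each point of a pseudometric space. If there is a $1$-Lipschitz selection on every subset with at most $N:=2^d$ points, then there is a $C$-Lipschitz selection on the whole space, where $C$ depends only on $d$.
\end{lemma}

\section{The inertial penalty algorithm and the convergence criterion}

We consider the following problem, in which nothing is assumed to be convex.

\begin{problem}\label{prob}\rm
Let $f:\R^d\to\R\cup\{+\infty\}$ be proper, lower semicontinuous, bounded from below, and Lipschitz continuous on bounded subsets of its domain. Let $h:\R^d\to\R$ have a locally Lipschitz gradient, and let $\Psi:\R^d\to\R$ have a $\mu^{-1}$-Lipschitz gradient and $\min\Psi=0$. Assume that the restrictions of $f,h,\Psi$ to every ball are definable. Solve \eqref{pb} with $\Phi=f+h$.
\end{problem}

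\begin{algorithm}\label{alg}\rm
Choose $x_0,x_1\in\R^d$. For $n\ge1$ set $\lambda_n=\gamma/\beta_n$ and
\begin{align*}
p_n&\in\prox_{\lambda_nf}\big(x_n-\lambda_n\nabla h(x_n)-\lambda_n\beta_n\nabla\Psi(x_n)+\alpha(x_n-x_{n-1})\big),\\
x_{n+1}&=p_n+\lambda_n\beta_n(\nabla\Psi(x_n)-\nabla\Psi(p_n))+\lambda_n(\nabla h(x_n)-\nabla h(p_n)).
\end{align*}
\end{algorithm}

This is the scheme of \cite{BC} for the operators $\partial f$, $\nabla h$ and $\nabla\Psi$, with a constant inertial parameter. We fix $\gamma>0$ and $\alpha\in[0,1/2)$, and require
\begin{equation}\label{step}
2(1+\ell)(\ell+\alpha)<(1-\ell)^2\qquad\mbox{for }\ell=\gamma/\mu,
\end{equation}
which holds when $\gamma/\mu$ is small and forces $\ell<1$. Multiplying $f,h,\Psi$ by $\gamma$, we may assume $\gamma=1$ in all proofs. We write
$$F_t=\Psi+\Phi/t,\qquad \ba=1-\alpha,\qquad y_n=x_{n+1}-\alpha x_n,\qquad w_n=y_{n-1}-y_n.$$
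The optimality condition of the proximal step says that $w_n$ is a Fr\'echet subgradient of $F_{\beta_n}$ at $p_n$. If $(x_n)$ is bounded and $\beta_n\to+\infty$, then $(p_n)$ is bounded, since $f$ is bounded from below. The next lemma follows the pattern of \cite{BC16}.

\begin{lemma}\label{descent}
Let \eqref{step} hold, let $\beta_n\to+\infty$ and let $(x_n)$ be bounded. There are $\omega>0$ and numbers $e_n\ge0$ such that, for large $n$,
\begin{gather}
F_{\beta_n}(p_n)+e_n+\omega(e_n+e_{n-1})\le F_{\beta_n}(p_{n-1})+e_{n-1},\label{P1}\\
\|p_n-p_{n-1}\|^2+\|p_n-x_n\|^2+\|w_n\|^2+\|y_n-\ba p_n\|^2\le Ce_n.\label{P2}
\end{gather}
\end{lemma}
\begin{proof}
Increase $\ell$ slightly, keeping \eqref{step}. For large $n$, the gradient of $\Psi+h/\beta_n$ is $\ell$-Lipschitz on a ball containing the iterates. With $r_n=\|p_n-x_n\|$ and $v_n=\|p_n-p_{n-1}\|$ we have
$$\|x_{n+1}-p_n\|\le\ell r_n,\qquad\|x_{n+1}-x_n\|\le(1+\ell)r_n,\qquad r_n\le v_n+\ell r_{n-1}.$$
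Comparing $p_n$ with $p_{n-1}$ in the proximal problem and using the descent lemma gives
$$F_{\beta_n}(p_n)\le F_{\beta_n}(p_{n-1})-\tfrac{1-\ell}2v_n^2+kv_nr_{n-1},\qquad k=(1+\ell)(\ell+\alpha).$$
Put $Q=(1-\ell)^2/4>k/2$ and $S_n=v_n^2/(1-\ell)+(1-\ell)r_{n-1}^2$. Since $2v_nr_{n-1}\le S_n$ and $r_n^2\le v_n^2/(1-\ell)+\ell r_{n-1}^2$, we obtain
$$F_{\beta_n}(p_n)+Qr_n^2+(Q-k/2)S_n\le F_{\beta_n}(p_{n-1})+Qr_{n-1}^2.$$
Take $e_n=Qr_n^2+\frac12(Q-k/2)S_n$. It is comparable to $S_n$, and both claims follow.
\end{proof}

The hypotheses on the penalty parameters are the following:
$$(H_\beta)\ \left\{\begin{array}{l}
(i)\ \ b=\lim_{n\to+\infty}\dfrac{\log\beta_n}{\log n}\mbox{ exists};\\[2ex]
(ii)\ \left(\dfrac{\beta_m}{\beta_n}-1\right)^2\le n^{o(1)}\,\dfrac{m-n+\beta_n}{n}\quad\mbox{for }n<m\le2n.
\end{array}\right.$$

\begin{theorem}\label{main}
Let $(\beta_n)_{n\ge1}$ be positive and nondecreasing, with $0<\liminf\frac{\log\beta_n}{\log n}<1$.
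\begin{enumerate}
\item[(a)] Suppose that $(H_\beta)$ holds. For every instance of Problem \ref{prob} satisfying \eqref{step}, every bounded sequence $(x_n)$ generated by Algorithm \ref{alg} converges, and $(p_n)$ has the same limit. Along a subsequence, there are Fr\'echet subgradients of $\Phi+\beta_n\Psi$ at $p_n$ that tend to $0$.
\item[(b)] Suppose that $(H_\beta)$ fails. Then there are an instance in $\R^4$ satisfying \eqref{step} and starting points for which $(x_n)$ is bounded and does not converge. The data are semialgebraic, $f$ is an indicator function, $\Psi$ is convex and $M$ is a hyperplane.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
(a) Condition $(ii)$ holds if $\beta_{n+1}/\beta_n=1+O(1/n)$. Thus every sequence $n^b(\log n)^c$ with $0<b<1$ is eventually nondecreasing and satisfies $(H_\beta)$.

(b) Let $\beta_n=j^p$ for $j^r\le n<(j+1)^r$, where $0<p<r$ and $r\ge1$. The relative jumps have order $1/j$, and $\beta_m/\beta_n-1=O(1/j+(m-n)/n)$. Convergence is therefore guaranteed exactly when $r\le p+2$, although $\beta_n\sim n^{p/r}$ in all cases.

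(c) If $\beta_{n+1}\ge\rho\beta_n$ infinitely often for some $\rho>1$, then $(H_\beta)$ fails, however the stages are spaced. It also fails for $\beta_n=n^{3/4+(\sin\log\log n)/10}$, although here $(\lambda_n)\in\ell^2\setminus\ell^1$ and $\beta_{n+1}-\beta_n\to0$.

(d) The theorem does not cover the lower exponents $0$ and $1$, and it does not assert that the trajectory has finite length.
\end{remark}

\begin{remark}\rm
Let $\bar x$ be the limit in (a), and let $\Psi$ be convex. If $f$ is real-valued, then $\beta_n\nabla\Psi(p_n)$ is bounded along the subsequence. Hence $\bar x\in M$, the cluster points of these vectors are normal to $M$ at $\bar x$, and $0\in\partial f(\bar x)+\nabla h(\bar x)+N_M(\bar x)$, with the limiting subdifferential. If instead $f$ and $h$ are convex and $\dom f\cap M\ne\emptyset$, then $\Phi(p_n)+\beta_n\Psi(p_n)\le\Phi(x)+o(1)$ along the subsequence for each $x\in M$. So $\bar x$ solves \eqref{pb}.
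\end{remark}

\section{Admissible directions}

Fix a closed ball $\BB$ containing the iterates. Partition $X=\BB\cap\dom f$ into finitely many definable $C^1$ manifolds on each of which $f$ is $C^1$. Let $G$ be a linear combination of $\Psi$, $\Phi$ and $1$. A \emph{jet} of $G$ is a triple $(x,u,w)$, where $x\in X$, $u=G(x)$, and the tangential part of $w\in\R^d$ is the gradient of $G$ along the manifold containing $x$. Thus $(p_n,F_{\beta_n}(p_n),w_n)$ is a jet of $F_{\beta_n}$. Along a definable curve of jets we have $u'=\langle w,x'\rangle$ outside a finite set, whose size is bounded in definable families.

A direction $(v,z)\in\R^d\times\R$ is \emph{admissible for $G$ at $(\bar x,\bar u)\in\R^d\times\R$} if, for any $N=2^d$ jets $(x_i,u_i,w_i)$ of $G$, there are vectors $V_i$ with
\begin{equation}\label{adm}
\|V_i-V_j\|\le\|x_i-x_j\|,\qquad\|V_i-v\|\le\|x_i-\bar x\|,\qquad|\langle w_i,V_i\rangle-z|\le|u_i-\bar u|.
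\end{equation}
This is a definable condition. It is preserved when $(v,z)$ is multiplied by a number in $[0,1]$. It is also preserved when $(G,\bar u,z)$ is replaced by $(aG+a',a\bar u+a',az)$ with $a>0$.

\begin{lemma}\label{curves}
Let $(G_a)$ be a definable family of such functions and $(P_a)$ a definable family of curves in $\R^{d+1}$. There are $C$ and a definable family of sets $\Xi_a\ni0$ with at most $C$ elements such that, for $\xi\notin\Xi_a$, the direction $C^{-1}\dist(\xi,\Xi_a)P_a'(\xi)$ is admissible for $G_a$ at $P_a(\xi)$.
\end{lemma}
\begin{proof}
Write $P_a=(\bar x,\bar u)$, and discard the points where $P_a$ is not $C^1$. Let $\rho(\xi)$ be the supremum of the $\rho\ge0$ for which $\rho P_a'(\xi)$ is admissible. Where $\rho(\xi)<+\infty$, choose definably in $(a,\varepsilon,\xi)$ an $N$-tuple of jets for which \eqref{adm} has no solution for the direction $(\rho(\xi)+\varepsilon)P_a'(\xi)$.

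Apply Lemma \ref{logder} to the coordinates of $x_i-x_j$, $x_i-\bar x$ and $u_i-\bar u$, and include the exceptional points of the chain rule in the resulting set $\Xi_{a,\varepsilon}$. With $\rho_1=C^{-1}\dist(\xi,\Xi_{a,\varepsilon})$, the vectors $V_i=\rho_1x_i'(\xi)$ solve \eqref{adm} for the direction $\rho_1P_a'(\xi)$. Hence $\rho(\xi)+\varepsilon>\rho_1$. Now let $\varepsilon\downarrow0$, take for $\Xi_a$ the discarded points and the finite limits of the points of $\Xi_{a,\varepsilon}$, and increase $C$.
\end{proof}

In the next two lemmas, $q>0$, $c$ is a definable function, and $U_t=t^q(F_t-c(t))$.

\begin{lemma}\label{talweg}
\begin{enumerate}
\item[(a)] There are $C$ and finitely many definable functions $c_j$ such that, for large $t$ and all $x\in\BB$, $u\in\R$, some $(v,z)$ with $\|v\|\le1$ and $z=C^{-1}\min_j|u-c_j(t)|$ is admissible for $F_t$ at $(x,u)$.
\item[(b)] Given $u^*\in\R$, there are $0<\vartheta<1<\vartheta'$ and $\delta',r_0>0$ with the following property. Let $x\in\BB$, $t^{-\delta'}\le r\le r_0$, and
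$$(u,L)=(u^*+r,\,r^{-\vartheta})\quad\mbox{or}\quad(u,L)=(-1/r,\,r^{\vartheta'}).$$
Then $(1+L)^{-2}(Y,1)$ is admissible for $U_t$ at $(x,u)$ for some $Y$ with $\|Y\|\le L$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a definable family $(G_t)$ and a definable nonincreasing $\chi\ge0$, put
$$\Pi(t,u)=\sup_{x\in\BB}\,\inf\{\|Y\|+\chi(\rho):\rho>0,\ \rho(Y,1)\mbox{ is admissible for $G_t$ at }(x,u)\}.$$
Choose definably $x=x(t,\varepsilon,u)$ at which the infimum is at least $\frac12\min\{\Pi,1/\varepsilon\}$. Lemma \ref{curves}, applied to the curves $u\mapsto(x,u)$, gives
\begin{equation}\label{Pi}
\min\{\Pi(t,u),1/\varepsilon\}\le2\|\partial_ux\|+2\chi\big(C^{-1}\dist(u,\Xi_{t,\varepsilon})\big)\quad\mbox{for }u\notin\Xi_{t,\varepsilon}.
\end{equation}

(a) Take $G_t=F_t$ and $\chi(\rho)=1/\rho$. After enlarging $\Xi_{t,\varepsilon}$, Lemma \ref{logder} bounds $\|\partial_ux\|$ by $C/\dist(u,\Xi_{t,\varepsilon})$. Letting $\varepsilon\downarrow0$, we get $\Pi(t,u)\le C/\dist(u,\Xi_t)$ for a definable family of finite sets. For large $t$ we may write $\Xi_t=\{c_j(t)\}_j$, and (a) follows.

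(b) Take $G_t=U_t$ and $\chi(\rho)=[\rho^{-1/2}-1]_+$. By \eqref{Pi}, (T1) and monotone convergence, $\int_\R\Pi(t,u)\,du\le C$. By Fatou's lemma, the definable function $\Pi_\infty=\lim_{t\to+\infty}\Pi(t,\cdot)$ is integrable. By (T2), there are $0<\vartheta<1<\vartheta'$ such that $\Pi_\infty(u)<L$ for both pairs $(u,L)$ and all small $r$. By (T3), $\Pi(t,u)<L$ for $t^{-\delta'}\le r\le r_0$. This yields $\|Y\|\le L$ and $\rho\ge(1+L)^{-2}$.
\end{proof}

\begin{lemma}\label{param}
There are $C,\delta,\kappa_1>0$ such that the following holds for $t^{-\delta}\le\kappa\le\kappa_1$.
\begin{enumerate}
\item[(a)] Every jet $(x,u,w)$ of $U_t$ satisfies $|t\,\partial_tU_t(x)|\le\kappa(1+\|w\|)+C[|u|-1/\kappa]_+$.
\item[(b)] Let $(v,z)$ be admissible for $U_t$ at $(\bar x,\bar u)$, both of norm at most $1/\kappa$. Let $(x_l,u_l,w_l)$ be any number of jets of $U_{t_l}$, where $t_l\in[t,2t]$. Then there are vectors $V_l$ with
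\begin{gather*}
\|V_l-V_k\|\le C\big(\|x_l-x_k\|+\kappa|t_l-t_k|/t\big),\\
\|V_l-v\|\le\|x_l-\bar x\|+\kappa(t_l-t)/t,\qquad|\langle w_l,V_l\rangle-z|\le|u_l-\bar u|+\kappa.
\end{gather*}
\end{enumerate}
\end{lemma}
\begin{proof}
By (T3), it suffices to treat a fixed $\kappa$ and large $t$, with $C$ independent of $\kappa$. If a statement fails for arbitrarily large $t$, then it fails for all large $t$, and counterexamples can be chosen definably in $(t,\kappa,C)$.

(a) Along a curve of counterexamples, $t\,\partial_tU_t(x)=tu'-\langle w,tx'\rangle$ and $tx'\to0$. If $u$ is bounded, then $tu'\to0$. Otherwise $|u|\to+\infty$, and Lemma \ref{logder} gives $|tu'|\le C_0|u|$ for large $t$, with $C_0$ independent of $(\kappa,C)$. For $C=2C_0$, both cases are contradictory.

(b) By Lemma \ref{fs}, it suffices to prove the claim for $N$ jets with $C=1$. Take a definable curve of counterexamples. Each function $t_l(t)$ is eventually continuous and strictly increasing. Reparametrizing the $l$th jet by $s=t_l$, we get a jet $(x_l[s],u_l[s],w_l[s])$ of $U_s$ for all large $s$. For these $N$ jets choose a definable solution $V_l[s]$ of \eqref{adm}, corresponding to $(v,z)(s)$ and $(\bar x,\bar u)(s)$.

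The functions $v,z,\bar x,\bar u,x_l[\cdot],V_l[\cdot]$ are bounded. By (T2), they are $\kappa/(3t)$-Lipschitz on $[t,2t]$ for large $t$. Therefore the vectors $V_l[t_l(t)]$ satisfy the three required inequalities, a contradiction.
\end{proof}

\section{Convergence of the iterates}

In this section we prove Theorem \ref{main}(a). Adding a constant, we assume that $\Phi\ge0$ on $X$. With $\E_n=F_{\beta_n}(p_n)+e_n$, inequality \eqref{P1} reads
\begin{equation}\label{energy}
\E_n=\E_{n-1}-D_n-(\beta_{n-1}^{-1}-\beta_n^{-1})\Phi(p_{n-1}),\qquad D_n\ge\omega(e_{n-1}+e_n).
\end{equation}
So $(\E_n)$ eventually decreases to a finite limit $\E_\infty$, and $\sum_ne_n<+\infty$.

Up to and including Proposition \ref{window}, we fix $q\in(0,1/b]$ and a definable function $c$, and assume that
\begin{equation}\label{zone}
u_n:=\beta_n^q(\E_n-c(\beta_n))=U_{\beta_n}(p_n)+\beta_n^qe_n\quad\mbox{satisfies}\quad|u_n|\le n^{o(1)}.
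\end{equation}
With $\delta$ from Lemma \ref{param}, choose $\eta>0$ such that $20\eta<\min\{\delta b,qb,b,1-b\}$. For large $n$ set
$$t=\beta_n,\quad\tau=t^{-q},\quad\kappa=n^{-20\eta},\quad K=\lceil\kappa t^{\min\{1,q\}}\rceil,\quad n^+=n+K\lfloor n^{-\eta}/(K\tau)\rfloor.$$
A \emph{block} is an interval $J=[i,j]$ whose endpoints are two of the \emph{nodes} $n,n+K,\dots,n^+$. We write
$$|J|=(j-i)/K,\qquad\theta_J=(j-i)\tau,\qquad\sigma_J=(\beta_j-\beta_i)/t.$$
Note that $K\le2\kappa t$, $K\tau\le2\kappa$, $\theta_{[n,n^+]}\asymp n^{-\eta}$ and $n^+-n\le n^{1-\eta+o(1)}$. Moreover, $1/n\le n^{o(1)}\tau$ and $t/n\le n^{o(1)}\min\{1,t\tau\}\le n^{o(1)}K\tau/\kappa$. Hence $(H_\beta)$ gives
\begin{equation}\label{holder}
\beta_{n^+}/\beta_n\to1\qquad\mbox{and}\qquad\sigma_J^2\le n^{o(1)}\theta_J/\kappa\quad\mbox{for every block }J.
\end{equation}

\begin{lemma}\label{short}
Let $n$ be large, let $J=[i,j]$ be a block with $|J|=1$, and put $D=\tau^{-1}\sum_{l=i+1}^jD_l$. Then
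$$\sum_{l=i}^je_l\le C\tau D,\qquad D\le2(u_i-u_j+\kappa^{3/4}),\qquad|u_l-u_i|\le CD+\kappa^{3/4}\quad(l\in J).$$
\end{lemma}
\begin{proof}
The first bound follows from \eqref{energy}. Choose $m\in J$ with $e_m\le C\tau D/K$. By \eqref{P2}, $\|p_l-p_m\|\le C\sqrt{K\tau D}$ on $J$. The numbers $\phi_l=(\E_l-F_{\beta_l}(p_m))/\tau$ satisfy $\phi_m=e_m/\tau\le CD$ and
$$\phi_l-\phi_{l-1}=-D_l/\tau-(\beta_{l-1}^{-1}-\beta_l^{-1})(\Phi(p_{l-1})-\Phi(p_m))/\tau.$$
By \eqref{holder}, the absolute values of the last terms add up to at most $C\sigma_J\sqrt{K\tau D}/(t\tau)\le n^{o(1)}\sqrt{\kappa D}$. Thus
$$\phi_j-\phi_i\le-D+n^{o(1)}\sqrt{\kappa D},\qquad|\phi_l|\le CD+n^{o(1)}\sqrt{\kappa D}.$$
Since $\Phi$ is Lipschitz on $X$, for each $s\in[\beta_i,\beta_j]$ there is a jet of $U_s$ over $p_m$ with $\|w\|\le C\tau^{-1}(\sqrt{\tau D/K}+\sigma_J/t)$. By \eqref{zone}, $[|U_{\beta_m}(p_m)|-1/\kappa]_+\le CD$. By Lemma \ref{param}(a) and \eqref{holder}, the oscillation $\Omega$ of $s\mapsto U_s(p_m)$ on this interval satisfies
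$$\Omega\le n^{o(1)}(\kappa+\sqrt{\kappa D})+C\sigma_J(D+\Omega).$$
Finally, $u_l=U_{\beta_l}(p_m)+(\beta_l/t)^q\phi_l$, $\sigma_J\to0$ and $\beta_l/t\to1$. The remaining two bounds follow from Young's inequality.
\end{proof}

For a block $J=[i,j]$ define
$$R_J=u_j-u_i+c_0\frac{\|p_j-p_i\|^2}{\theta_J},\qquad E_J=u_i-u_j+4\sqrt\kappa\,|J|^\eta.$$
By Lemma \ref{short}, we can fix $c_0\in(0,\ba)$ so that $R_J\le\kappa^{3/4}$ whenever $|J|=1$. By the Cauchy--Schwarz inequality, $R$ is subadditive under concatenation, so $R_J\le\kappa^{3/4}|J|$. The main task is to improve this linear growth.

Call $J$ \emph{good} if $R_{J'}\le2\sqrt\kappa\,|J'|^\eta$ for all blocks $J'\subseteq J$. In that case $E_J\ge2\sqrt\kappa\,|J|^\eta$, and $E_{J'}\le3E_J$ for $J'\subseteq J$. Using the definition at the nodes, and Lemma \ref{short} with \eqref{P2} between them, we get for all $l$ in a good block $J=[i,j]$
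\begin{equation}\label{good}
\|p_l-p_i\|+\|y_l-y_i\|\le C\sqrt{\theta_JE_J},\qquad|u_l-u_i|+e_l/\tau\le CE_J.
\end{equation}

\begin{lemma}\label{test}
Let $J=[i,j]$ be a good block contained in a block $J_0=[i_0,j_0]$. Let $(v,z)$ be admissible for $U_{\beta_{i_0}}$ at $(\bar x,\bar u)$, both of norm at most $1/\kappa$. Then
$$\Big|\langle v,y_j-y_i\rangle+z\sum_{l=i+1}^j\beta_l^{-q}\Big|\le C\theta_J\big(E_J+|u_i-\bar u|\big)+C\sqrt{\theta_JE_J}\,\big(\|p_i-\bar x\|+\kappa\sigma_{J_0}\big).$$
\end{lemma}
\begin{proof}
Let $V_l$ be given by Lemma \ref{param}(b) for the jets $(p_l,U_{\beta_l}(p_l),\beta_l^qw_l)$, $l\in J$. By \eqref{good} and $\kappa\le E_J$,
$$\Big|\sum_{l=i+1}^j\langle V_l,w_l\rangle-z\sum_{l=i+1}^j\beta_l^{-q}\Big|\le C\theta_J(E_J+|u_i-\bar u|).$$
For a block $J'=[i',j']\subseteq J$, put $S(J')=\sum_{l=i'+1}^{j'}\langle V_l-V_{i'},w_l\rangle$. The first sum above equals $S(J)-\langle V_i,y_j-y_i\rangle$, and $\|V_i-v\|\le\|p_i-\bar x\|+\kappa\sigma_{J_0}$. It remains to estimate $S(J)$.

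If $m$ is an interior node of $J'$, then
$$S(J')=S([i',m])+S([m,j'])+\langle V_m-V_{i'},y_m-y_{j'}\rangle.$$
By \eqref{good}, the last term is bounded in absolute value by
\begin{equation}\label{cost}
C\big(\theta_{J'}E_{J'}+\kappa\sigma_{J'}\sqrt{\theta_{J'}E_{J'}}\big).
\end{equation}
If $|J'|=1$, then \eqref{cost} bounds $|S(J')|$ itself, because $\sum_{l\in J'}\|w_l\|\le C\sqrt{\theta_{J'}E_{J'}}$.

Bisect $J$ repeatedly, as evenly as possible, until all blocks have size one. After $k$ rounds we have a partition into at most $2^k$ blocks with $|J'|\le2^{1-k}|J|$. Telescoping gives $\sum E_{J'}\le C2^{k(1-\eta)}E_J$ over this partition. So the quantities \eqref{cost} add up to at most
$$C\big(2^{-k\eta}\theta_JE_J+2^{-k/2}\kappa\sigma_J\sqrt{\theta_JE_J}\big).$$
Summation over $k$ completes the proof.
\end{proof}

\begin{proposition}\label{window}
For large $n$, the block $[n,n^+]$ is good. Moreover, $E_n:=u_n-u_{n^+}+n^{-8\eta}$ is positive and has the following properties:
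\begin{enumerate}
\item[(i)] $\|p_l-p_n\|^2\le Cn^{-\eta}E_n$ and $|u_l-u_n|\le CE_n$ for $n\le l\le n^+$;
\item[(ii)] if $(v,z)$ is admissible for $U_{\beta_n}$ at $(p_n,u_n)$, with $\|v\|\le1$ and $0<z\le1$, then $CE_n\ge\min\{z,\,n^{-\eta}z^2/\|v\|^2\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose first that $J=[n,n^+]$ is good. Since $|J|\le n$, we have $0<E_J\le E_n$, so (i) follows from \eqref{good}. Lemma \ref{test} and \eqref{holder} give $z\theta_J\le C\|v\|\sqrt{\theta_JE_J}+C\theta_JE_J$, which implies (ii).

Now assume, for a contradiction, that for infinitely many $n$ some block satisfies $R_J>\sqrt\kappa\,|J|^\eta$. For each such $n$ take a shortest one, $J=[i,j]$. By subadditivity, $J$ is good and $|J|\to+\infty$. Write $E=E_J$ and $r=\sqrt{\theta_JE}$. Then $E,r\le n^{o(1)}$, and $\kappa\sigma_J=o(r)$ by \eqref{holder}. We proceed in four steps.

(a) \emph{The limit path.} For $s\in[0,1]$ and $l=i+K\lfloor s|J|\rfloor$, put
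$$\xx_n(s)=(p_l-p_i)/r,\qquad\uu_n(s)=(u_l-u_i)/E.$$
These functions are uniformly bounded by \eqref{good}. Pass to a subsequence along which they converge at all rational points. Since $J$ is good, the limits satisfy
\begin{equation}\label{limit}
\uu(s')-\uu(s)+c_0\frac{\|\xx(s')-\xx(s)\|^2}{s'-s}\le(s'-s)^\eta\qquad(s<s').
\end{equation}
Hence $\xx$ extends continuously to $[0,1]$, and $\uu$ has one-sided limits along the rationals. On $[0,1)$ replace $\uu$ by its right limit, and keep the value $\uu(1)$. Then $P=(\xx,\uu)$ is right-continuous, \eqref{limit} holds on $[0,1]$, $\xx(0)=0$ and $\uu(0)\le0$. Since $\sqrt\kappa\,|J|^\eta/E=(1+\uu_n(1))/4$, the choice of $J$ gives
\begin{equation}\label{viol}
\uu(1)+c_0\|\xx(1)\|^2\ge(1+\uu(1))/4\ge0.
\end{equation}

(b) \emph{The limit stratification.} Let $\mathcal A_n$ be the set of $((x,u),(v,z))$ such that $(rv,Ez)$ is admissible for $U_{\beta_i}$ at $(p_i+rx,u_i+Eu)$. Along a further subsequence, $\mathcal A_n$ has a Painlev\'e--Kuratowski limit $\mathcal A$, which is definable by (T4). Let $\mathcal L(Q)$ be the linear span of the fiber of $\mathcal A$ over $Q\in\R^{d+1}$.

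For every definable curve $Q(\cdot)$ we have $Q'(\xi)\in\mathcal L(Q(\xi))$ for all but finitely many $\xi$. Indeed, apply Lemma \ref{curves} to the rescaled copies of this curve, and take a subsequence along which the points of the exceptional sets converge in $[-\infty,+\infty]$.

Now parametrize a definable $C^1$ cell by an open box and apply this to the coordinate lines. It follows that the tangent space of the cell lies in $\mathcal L$ outside a set of smaller dimension. By descending induction we obtain closed definable sets
$$\R^{d+1}=Z^{d+1}\supseteq\dots\supseteq Z^0\supseteq Z^{-1}=\emptyset$$
such that each $Z^k\setminus Z^{k-1}$ is empty or a $C^1$ manifold of dimension $k$ whose tangent space at every point $Q$ lies in $\mathcal L(Q)$.

(c) \emph{The limit equation.} Fix $s\in[0,1)$ and $(v,z)$ with $(P(s),(v,z))\in\mathcal A$, and approximate this pair by elements of $\mathcal A_n$. Apply Lemma \ref{test} to the subblocks of $J$ corresponding to rationals $s<s_1<s_2$, divide by $r^2$, and let $n\to+\infty$. Here $y_l=\ba p_l+o(r)$, by \eqref{P2} and \eqref{good}. Next let $s_1\downarrow s$ and $s_2\downarrow s'\in(s,1)$. The result is
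$$|\ba\langle v,\xx(s')-\xx(s)\rangle+z(s'-s)|\le C(s'-s)\big(|\uu(s')-\uu(s)|+(s'-s)^\eta\big).$$
Write $\Delta$ for increments from $s$ to $s'$. By right-continuity and linearity, as $s'\downarrow s$,
\begin{equation}\label{eq}
\ba\langle v,\Delta\xx\rangle+z\Delta s=o(\Delta s)\,\|(v,z)\|\quad\mbox{uniformly in }(v,z)\in\mathcal L(P(s)).
\end{equation}
In particular $(0,1)\notin\mathcal L(P(s))$, so $|z|\le C_s\|v\|$ on this subspace.

(d) \emph{The limit path dissipates energy.} Put $\zeta=\xx(1)$ and
$$\Theta(s)=\uu(s)+2\ba\langle\zeta,\xx(s)\rangle-\ba\|\zeta\|^2s.$$
By \eqref{limit}, $\Theta$ is lower semicontinuous from the left. It is therefore nonincreasing on any interval on which its lower right Dini derivative $D_+\Theta$ is nonpositive. We prove by descending induction on $k$ that $D_+\Theta(s)\le0$ whenever $s<1$ and $P(s)\in Z^k\setminus Z^{k-1}$.

If $P(s')\notin Z^k$ for all $s'>s$ near $s$, the claim follows from the induction hypothesis and right-continuity. Otherwise $P(s')\in Z^k\setminus Z^{k-1}$ along a sequence $s'\downarrow s$. Along this sequence, $\Delta P=(v,z)+o(\|(v,z)\|)$ with tangent vectors $(v,z)\in\mathcal L(P(s))$. Inserting them in \eqref{eq} and using $|z|\le C_s\|v\|$, we first find $\|(v,z)\|=O(\Delta s)$, and then
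$$\Delta\Theta\le\Delta\uu+\ba\|\Delta\xx\|^2/\Delta s=o(\Delta s).$$
This completes the induction.

Consequently $\uu(1)+\ba\|\xx(1)\|^2=\Theta(1)\le\Theta(0)\le0$. Since $c_0<\ba$, \eqref{viol} forces $\xx(1)=0$ and $\uu(1)=0$. But then \eqref{viol} reads $0\ge1/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $c_j$ be the functions of Lemma \ref{talweg}(a). Put
$$q_j=\liminf_{n\to+\infty}\frac{-\log|\E_n-c_j(\beta_n)|}{\log\beta_n},\qquad q=\min\{1/b,\max_jq_j\},$$
and let $c$ be one of the $c_j$ with maximal $q_j$.

(a) \emph{We have $q>0$.} Applying \eqref{adm} and Lemma \ref{talweg}(a) to a single jet gives $\min_j|F_{\beta_m}(p_m)-c_j(\beta_m)|\le C\|w_m\|$. For large $n$ there is $m\in[n/2,n]$ with $e_m\le C/n$, and then $|\E_m-c_j(\beta_m)|\le Cn^{-1/2}$ for some $j$. If $n$ is large enough, this $c_j$ must tend to $\E_\infty$, and it does so at a polynomial rate. As $\E_\infty\le\E_n\le\E_m$, the sequence $(\E_n)$ also converges at a polynomial rate. So $q>0$.

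Thus \eqref{zone} holds and Proposition \ref{window} applies. Fix a large $n_0$, and set $n_{k+1}=n_k^+$ and $\theta_k=n_k^{-\eta}$. Then
\begin{equation}\label{time}
\sum_{m\le n_k<2m}\theta_k=m^{1-qb+o(1)}\quad\mbox{as }m\to+\infty.
\end{equation}

(b) \emph{We have $q=1/b$.} Suppose that $q<1/b$. Each function $t^q(c_j(t)-c(t))$ either grows polynomially in absolute value or converges at a polynomial rate. Let $\Lambda$ be the set of their finite limits. Take $\varepsilon>0$ smaller than the exponents of all these rates, expressed in $n$, and such that $\varepsilon<\eta$ and $3\varepsilon<1-qb$.

Call $k$ \emph{near} if $\dist(u_{n_k},\Lambda)<n_k^{-\varepsilon}$, and \emph{far} otherwise. We always have $u_{n_{k+1}}\le u_{n_k}+n_k^{-8\eta}$. For large far $k$, Lemma \ref{talweg}(a), rescaled to $U_t$, provides an admissible direction with $\|v\|\le1$ and $z=C^{-1}n_k^{-\varepsilon}$. Proposition \ref{window}(ii) then yields
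$$u_{n_{k+1}}\le u_{n_k}-C^{-1}\theta_kn_k^{-2\varepsilon}.$$
By \eqref{zone} and \eqref{time}, every interval $[m,2m)$ with $m$ large contains some $n_k$ with $k$ near.

If $k'<k''$ are consecutive near indices, then $u_{n_{k''}}\le u_{n_k}\le u_{n_{k'}}+n_{k'}^{-8\eta}$ for $k'<k\le k''$. The points of $\Lambda$ attached to the near indices are therefore eventually nonincreasing, hence eventually equal to some $\lambda$. It follows that $|u_{n_k}-\lambda|=O(n_k^{-\varepsilon})$ for all $k$. By Proposition \ref{window}(i), $|u_n-\lambda|=O(n^{-\varepsilon})$ for all $n$. So some $q_j$ is at least $q+\varepsilon/b$, a contradiction.

(c) \emph{The iterates converge.} Write $\hat E_k=E_{n_k}$. By Proposition \ref{window}(i), it suffices to show that
\begin{equation}\label{sum}
\sum_k\sqrt{\theta_k\hat E_k}<+\infty.
\end{equation}
Put $\hat u_k=u_{n_k}+\sum_{l\ge k}n_l^{-8\eta}$. By \eqref{time}, $0\le\hat u_k-u_{n_k}\le n_k^{-6\eta}$ for large $k$. Also $\hat u_k-\hat u_{k+1}=\hat E_k>0$, so there are two cases.

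Suppose first that $\hat u_k\downarrow u^*\in\R$, and let $r_k=\hat u_k-u^*$. With $\delta'$ from Lemma \ref{talweg}(b), fix $0<\varepsilon<\min\{\eta,b\delta'\}$. If $k$ is large and $r_k\ge n_k^{-\varepsilon}$, that lemma and Proposition \ref{window}(ii) give $C\hat E_k\ge\theta_kr_k^{2\vartheta}$. Hence
$$\sqrt{\theta_k\hat E_k}\le C\hat E_kr_k^{-\vartheta}\le C(r_k^{1-\vartheta}-r_{k+1}^{1-\vartheta}).$$
Over the remaining indices with $n_k\in[2^j,2^{j+1})$, the $\hat E_k$ add up to at most $2^{-\varepsilon j}$ and the $\theta_k$ to at most $2^{o(j)}$. The Cauchy--Schwarz inequality now gives \eqref{sum}.

Suppose next that $r_k:=-\hat u_k\uparrow+\infty$. Since $r_k\le n_k^{o(1)}$, the same two results give $C\hat E_k\ge\min\{1,\theta_kr_k^{2\vartheta'}\}=\theta_kr_k^{2\vartheta'}$ for large $k$. If $\hat E_k\le r_k$, then
$$\sqrt{\theta_k\hat E_k}\le C\hat E_kr_k^{-\vartheta'}\le C(r_k^{1-\vartheta'}-r_{k+1}^{1-\vartheta'}).$$
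At each remaining index $r_k$ at least doubles, so the $i$th such index eventually satisfies $n_k\ge2^i$. Its contribution is at most $n_k^{-\eta/3}$, and \eqref{sum} follows again.

Thus $(p_n)$ converges, and $x_n-p_n\to0$ by \eqref{P2}.

(d) \emph{Stationarity.} Since $q=1/b>1$, Lemma \ref{short} and \eqref{zone} provide, for each large $n$, an index $m\in[n,n+K]$ with $e_m\le n^{o(1)}\tau/K\le n^{-1-b+20\eta+o(1)}$. The subgradient $\beta_mw_m$ of $\Phi+\beta_m\Psi$ at $p_m$ then satisfies $\|\beta_mw_m\|^2\le n^{b-1+20\eta+o(1)}\to0$.
\end{proof}

\section{Necessity of the criterion}

The example resembles a spiral staircase. One variable follows $\beta_n$ and carries a narrow helical valley with it. Whenever $\beta_n$ grows too fast, the iterates are left behind on a higher turn, and so they never stop circling.

\begin{proof}[Proof of Theorem \ref{main}(b)]
We proceed in five steps.

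(a) \emph{Choice of exponents.} Let $1/q=\liminf\log\beta_n/\log n$, so that $q>1$. By monotonicity, $\sum_n\beta_n^{-q'}=+\infty$ for every $q'<q$. For $m>n$ put
$$\Delta=\min\{1,\beta_m/\beta_n-1\},\qquad T=1+(m-n)/\beta_n.$$
We claim that there are $\varepsilon>0$ and pairs $(n,m)$ with $n\to+\infty$ such that
\begin{equation}\label{bad}
\Delta^2>\beta_n^{1-q+\varepsilon}T.
\end{equation}
Suppose not. Taking $m=n+1$ gives $\beta_{n+1}\le2\beta_n$ eventually. For large $m$, take the last $n$ with $2\beta_n\le\beta_m$. Then $\Delta=1$ and $\beta_m\le4\beta_n$, so $m\ge\beta_m^{q-o(1)}$. This proves $(i)$ in $(H_\beta)$. Condition $(ii)$ follows too, because now $\beta_m/\beta_n-1\le n^{o(1)}\Delta$ for $m\le2n$. This contradiction proves the claim.

Along a subsequence of these pairs, $\Delta=\beta_n^{-k+o(1)}$ and $T=\beta_n^{j+o(1)}$, where $j,k\ge0$ and $2k+j<q-1$. For an odd integer $\nu\ge3$ set
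$$B=\lceil k\nu\rceil+2,\qquad A=2B+\lceil j\nu\rceil+2,\qquad L=A-B-1>B.$$
We fix $\nu$ so large that $1+A/\nu<q$.

(b) \emph{The data.} Let $\mathcal R$ be the rotation of $\R^2$ by $\pi/2$. There is a piecewise polynomial $C^2$ map $\mathbf m:\R\to\R^2$, supported in $[0,20]$, such that
\begin{equation}\label{helix}
\|\mathbf m'+\mathcal R\mathbf m\|\le\tfrac12\ \mbox{ on }[1,+\infty),\qquad\inf_{1<\xi<8}\langle\mathbf m'(\xi),z\rangle<-1\ \mbox{ for }\|z\|=1.
\end{equation}
To obtain it, approximate $\varrho(\xi)(\cos\xi,-\sin\xi)$ in $C^1$, where $\varrho$ is smooth, supported in $(0,20)$, equal to $2$ on $[1,8]$, and $|\varrho'|\le1/4$ on $[1,+\infty)$. Let $\chi$ be a piecewise polynomial $C^2$ function with $\chi(\xi)=|\xi|$ for $|\xi|\ge1$. For $(s,v,z)\in\R\times\R\times\R^2$ define
$$G(\xi,z)=\chi(\xi)+\langle\mathbf m(\xi),z\rangle,\qquad H(s,v,z)=s^AG\big((v-s)/s^B,z\big)\quad(s>0),$$
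and $H=0$ for $s\le0$. The derivatives of $H$ of order at most two are locally $O(s^{A-2B})$, so $H$ is $C^2$. For $0<s\le1$ and $|v|,\|z\|\le2$,
$$|\partial_sH|\le C_0s^L,\qquad\partial_vH=s^{A-B}\partial_\xi G=O(s^{A-B}),\qquad\nabla_zH=s^A\mathbf m.$$

Let $s_0>0$ be small and $s_1=s_0/4$. Let $\Psi=s^{\nu+1}/(\nu+1)$ for $|s|\le s_0$, continued with constant second derivative. Let $h=\beta_1s_1^\nu(H-s)$, and let $f$ be the indicator function of $\R\times[-1,1]\times\{\|z\|=1\}$. These data have the stated properties, and \eqref{step} holds for small $s_0$. Start from $x_0=x_1=(s_1,0,(1,0))$. We write $p_n=(P_n,Y_n,Z_n)$ and $\epsilon_n=\beta_1s_1^\nu/\beta_n$.

(c) \emph{The first coordinate.} We claim that, for small $s_0$, the iterates are bounded, $P_n>0$, $P_{n+1}/P_n\to1$, and
\begin{gather}
\epsilon_n\le P_n^\nu(1+CP_n^L),\qquad P_{n+1}\le P_n-\tfrac12(P_n^\nu-\epsilon_{n+1})+CP_n^{\nu+L},\label{clock1}\\
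P_l\le P_n+CP_n^{L+1}\quad\mbox{for }l\ge n.\label{clock2}
\end{gather}
Let $X_n$ be the first coordinate of $x_n$, and put
$$V_n=X_{n+1}-X_n,\quad W_n=C_0X_n^{\nu+L},\quad g_n(s)=s^\nu-\epsilon_n+4C_0s^{\nu+L},\quad a_n=g_n(X_n).$$
We may assume that $0\le g_n'\le1/12$ on $[0,s_0]$. We show by induction that $0<X_n\le s_0/2$, that the other two components of $x_n$ have norm at most $2$, and that
$$a_n\ge0,\qquad-4a_n\le V_{n-1}\le20W_n.$$
This is true for $n=1$. If it holds for $n$, then $\epsilon_n\le\frac32X_n^\nu$, and both $P_n/X_n$ and $X_{n+1}/X_n$ equal $1+O(X_n^{\nu-1})$. The algorithm gives
$$P_n-X_n=\alpha V_{n-1}-a_n+\rho_n,\qquad V_n=(1-k_n)(\alpha V_{n-1}-a_n)+\rho_n'-k_n\rho_n,$$
where $\rho_n,\rho_n'\in[W_n,7W_n]$ and $k_n\in[0,1/12]$ is the slope of $g_n$ between $X_n$ and $P_n$. Thus both $P_n-X_n$ and $V_n$ lie in $[-3a_n,17W_n]$. Since $g_{n+1}\ge g_n$, we get $a_{n+1}\ge\frac34a_n$, which gives the required bounds for $V_n$. We also get $g_n(P_n)\ge0$, the first inequality in \eqref{clock1}. The last two components of $x_{n+1}-p_n$ are $O(X_n^{A-B})$.

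Furthermore, $-CW_n\le X_{n+1}-P_n\le a_n/4+CW_n$ and $P_{n+1}-X_{n+1}\le-a_{n+1}+CW_n$. These imply the second inequality in \eqref{clock1}. Its right-hand side at step $l\ge n$ is increasing in $P_l$. By the first inequality, it maps $P_n(1+C'P_n^L)$ below itself when $C'$ is large. This proves \eqref{clock2} up to the current index. Taking $n=1$ there keeps the first coordinates below $s_0/2$ and closes the induction.

By \eqref{clock1}, $P_n\to0$, hence $P_{n+1}/P_n\to1$, and
\begin{equation}\label{diverge}
\sum_n\varphi_n=+\infty,\qquad\mbox{where }\varphi_n:=\epsilon_nP_n^A\ge C^{-1}\beta_n^{-1-A/\nu}.
\end{equation}

From now on suppose, for a contradiction, that $(x_n)$ converges. Then $p_n\to(0,Y^*,Z^*)$ with $\|Z^*\|=1$. Put $\xi_n=(Y_n-P_n)/P_n^B$, and let $w_n^v$, $w_n^z$ denote the last two components of $w_n$. The partial sums of $\sum w_n$ are bounded, because they telescope.

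(d) \emph{Eventually $\xi_n\ge1$.} If $\xi_n<-1$ for all large $n$, then $w_n^v\le-\epsilon_nP_n^{A-B}$, which contradicts \eqref{diverge}. If $Y^*>0$, then eventually $w_n^v\ge\epsilon_nP_n^{A-B}$, which is again impossible. So $\xi_n\ge-1$ infinitely often, $Y^*=0$, and for large $n$
$$w_n^v=\epsilon_nP_n^{A-B}\partial_\xi G(\xi_n,Z_n).$$
Let $\widetilde Y_n$ be the second coordinate of $y_n/\ba$, so that $\widetilde Y_n=\widetilde Y_{n-1}-w_n^v/\ba$. From $x_{n+1}-x_n=\alpha(x_n-x_{n-1})-w_n$ and $P_{n+1}/P_n\to1$ we get $Y_n-\widetilde Y_n=O(P_n^{A-B})=o(P_n^B)$.

The following barrier property holds. Suppose that $\partial_\xi G(\cdot,Z^*)<0$ on an interval $[\xi',\xi'']$ with $\xi'<\xi''$, and that $\xi_n\ge\xi''$ infinitely often. Then $\xi_n\ge\xi'$ eventually. Otherwise there are arbitrarily large $n<l$ with $\xi_n\ge\xi''$, $\xi_l<\xi'$, and all intermediate values in the interval. At the intermediate steps $\widetilde Y$ increases, so by \eqref{clock2}
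$$Y_l\ge Y_n-o(P_n^B)\ge P_n+(\xi''-o(1))P_n^B\ge P_l+\xi'P_l^B.$$
In the last inequality we used that $s+\xi's^B$ is increasing near $0$. This contradicts $\xi_l<\xi'$. Applied to $[-2,-1]$, the barrier property shows that $\xi_n\ge-2$ eventually.

Now take one of the pairs $(n,m)$ selected in (a). If $P_n^\nu\le2\epsilon_n$, then $P_n\asymp\beta_n^{-1/\nu}$ and $\epsilon_m\le(1-\Delta/2)\epsilon_n$. If $P_n^\nu>2\epsilon_n$, replace $(m,\Delta,T)$ by $(n,1,1)$. In both cases the choice of $A$ and $B$ gives
$$P_n^{B-1}=o(\Delta),\qquad TP_n^{A-B}=o(P_n^B),\qquad\epsilon_m\le(1-\Delta/2+o(\Delta))P_n^\nu.$$
By \eqref{clock2}, $P_m\le(1+o(\Delta))P_n$. As long as $l\ge m$ and $P_l\ge(1-\frac\Delta{8\nu})P_n$, \eqref{clock1} gives $P_{l+1}\le P_l-\Delta P_n^\nu/8$. Hence $P_l<(1-\frac\Delta{8\nu})P_n$ for some $l\in[m,m+2P_n^{1-\nu}]$, and $P_n^{1-\nu}=o(\beta_n)$. Meanwhile,
$$|Y_l-Y_n|\le CTP_n^{A-B}+o(P_n^B)=o(P_n^B).$$
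Since $\xi_n\ge-2$ and $\Delta P_n/P_n^B\to+\infty$, we conclude that $\limsup\xi_l=+\infty$. By \eqref{helix}, the barrier property applies to a subinterval of $(1,8)$, and the claim follows.

(e) \emph{The contradiction.} The last component of $x_{n+1}$ is $Z_n+O(\varphi_n)$. The distance from a projection of $z$ onto the circle to any point $z'$ of the circle is at most $2\|z-z'\|$. Therefore
$$\|Z_n-Z_{n-1}\|\le2\alpha\|Z_{n-1}-Z_{n-2}\|+C(\varphi_n+\varphi_{n-1}+\varphi_{n-2}).$$
As $2\alpha<1$, it follows that $\sum_{l\le n}\|w_l^z\|\le C\sum_{l\le n}\varphi_l$.

Let $\mu_n=\min_{l\le n}P_l^B$. By \eqref{clock2}, $\mu_n/P_n^B\to1$. The vector $w_n^z-\varphi_n\mathbf m(\xi_n)$ is normal to the circle at $Z_n$. So (d) and \eqref{helix} give, for large $n$,
$$\mu_nw_n^v-\langle\mathcal RZ_n,w_n^z\rangle=\varphi_n\big(1+\langle(\mathbf m'+\mathcal R\mathbf m)(\xi_n),Z_n\rangle+o(1)\big)\ge\varphi_n/3.$$
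Replacing $Z_n$ by $Z^*$ on the left changes the partial sums by $o(\sum_{l\le n}\varphi_l)$. By \eqref{diverge},
$$\sum_{l\le n}\big(\mu_lw_l^v-\langle\mathcal RZ^*,w_l^z\rangle\big)\to+\infty.$$
But $(\mu_l)$ is positive and nonincreasing, and $\sum w_l$ has bounded partial sums. Summation by parts shows that the left-hand side is bounded. This contradiction proves that $(x_n)$ does not converge.
\end{proof}

\end{document}
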